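\documentclass{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Ker}{Ker}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title[An eigenspace proof for a Hodge Laplace preconditioner]
{An eigenspace proof of robustness for a mixed Hodge Laplace preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Boon, Kraus, Luber and Lymbery that their block diagonal preconditioner for the mixed Hodge Laplacian on an exact Hilbert complex is robust in the constant coefficient $\alpha>0$. The preconditioned operator equals $-I$ on an explicit subspace and is coercive on the orthogonal complement. No saddle point stability theorem or auxiliary norm is needed.

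The same argument bounds the condition number by $1+\max\{c_k^P,\alpha c_{k-1}^P\}/(1+\alpha)$, where $c_j^P$ is the square of the best Poincar\'e constant in degree $j$. Equality holds whenever the space in degree $k-1$ is nonzero.
\end{abstract}

\keywords{Preconditioning, Hodge Laplacian, Hilbert complex, condition number}
\subjclass[2020]{65F08, 65N22, 65N30, 58A14}

\maketitle

\section{Introduction}
\label{sec:introduction}

The cost of solving a symmetric indefinite system by a Krylov subspace method can be bounded in terms of the spectrum of the preconditioned operator. For mixed finite element methods, one therefore seeks spectral bounds that survive mesh refinement and changes of the material parameters. These are usually derived from continuity and inf-sup estimates in weighted norms \cite{MW}.

We consider the weighted Hodge Laplacian $\alpha^{-1}d_{k-1}d_{k-1}^*+d_k^*d_k$ on an exact Hilbert complex, with a constant $\alpha>0$. It includes the Darcy problem and the vector Laplacians. Its mixed form $\cA$ and the preconditioner $\cP$ of Boon, Kraus, Luber and Lymbery \cite{BKLL} are
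\begin{equation}\label{eq:AP}
\cA=\begin{bmatrix} d^*d & d\\ d^* & -\alpha I\end{bmatrix},
\qquad
\cP=\begin{bmatrix}(1+\alpha)^{-1}I+d^*d & \\ & \alpha I+(1+\alpha)d^*d\end{bmatrix}^{-1}.
\end{equation}
Their main result \cite[Theorem~4.4]{BKLL} states that $\kappa(\cP\cA)$ is bounded independently of $\alpha$.

Two proofs are given in \cite{BKLL}. Each introduces auxiliary norms involving an inverse operator or a projection, verifies an inf-sup condition in those norms, and shows that they are equivalent to the norms behind $\cP$. Both rely on the stability theorem of Hong, Kraus, Lymbery and Philo \cite{HKLP}, which is in turn proved by constructing a test function and tuning two parameters to absorb cross terms. The classical stability proof for $\alpha=1$ in the unweighted norms \cite{AFW10} also uses such a test function.

In this note, these steps are replaced by one observation: every pair $(-(1+\alpha)dq;q)$ is mapped to its negative by $\cP\cA$. On the orthogonal complement of these pairs, the coupling term in the quadratic form of $\cA$ is itself a squared norm. The form and the squared norm then become sums of three squares, which can be compared term by term. This also yields the optimal constant.

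The idea of exhibiting an eigenspace comes from the matrix analysis of augmented preconditioners. For $d_k=0$, the operator $\cP$ is a weighted version of the $H(\operatorname{div})$ preconditioner of \cite{AFW97}. In that case, a spectrum consisting of one point and a cluster of opposite sign is familiar from \cite{PS,GGV}. Closest to our argument is the work of Greif and Sch\"otzau \cite{GS06,GS07}, who build eigenvectors from the kernel of the leading block, which for the Maxwell equations consists of discrete gradients. Those analyses concern matrices with a zero diagonal block. We carry the device over to \eqref{eq:AP}, where both diagonal blocks are present and the spaces may be infinite-dimensional.

Augmented Lagrangian preconditioners for Hodge Laplacians on closed Hilbert complexes, including harmonic forms, are also studied through a weighted inner product by Brubeck, Farrell, Kirby and Parker \cite[Appendix~C]{BFKP}. We have not compared our argument or constants with the details of that appendix, and claim no priority over it.

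Sections~\ref{sec:complexes} and~\ref{sec:operator} fix the setting and the notation. Section~\ref{sec:analysis} contains the proof, followed by a separate argument for sharpness. Section~\ref{sec:discrete} treats mesh independence, and Section~\ref{sec:conclusion} concludes.

\section{Hilbert complexes and the mixed problem}
\label{sec:complexes}

Let $W^j$ be real Hilbert spaces, with inner products $(\cdot,\cdot)$ and norms $\norm{\cdot}$. Let $d=d_j$ be closed, densely defined operators from $W^j$ to $W^{j+1}$. Their domains $H\Lambda^j$ carry the graph norms and are assumed to form a complex,
\[
\cdots\longrightarrow H\Lambda^{k-1}\xrightarrow{\;d_{k-1}\;}H\Lambda^k
\xrightarrow{\;d_k\;}H\Lambda^{k+1}\longrightarrow\cdots,
\qquad d_{j+1}d_j=0.
\]
We fix $k$ and assume throughout that
\begin{equation}\label{eq:exact}
\Ker d_k=dH\Lambda^{k-1},
\qquad
dH\Lambda^k \text{ is closed in } W^{k+1}.
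\end{equation}
Every exact complex satisfies \eqref{eq:exact}, since then $dH\Lambda^k=\Ker d_{k+1}$. So does the $L^2$ de Rham complex on a bounded contractible Lipschitz domain in $\mathbb{R}^n$, for $1\le k\le n$.

We need two standard consequences of \eqref{eq:exact}, see \cite{AFW10}, and include their proof. Let
\[
Z_j^\perp\coloneqq\{v\in H\Lambda^j : (v,w)=0\ \ \forall w\in\Ker d_j\}.
\]

\begin{lemma}[Poincar\'e inequality and Hodge decomposition]\label{lem:standard}
For $j\in\{k-1,k\}$, there is a smallest constant $c_j^P\ge0$ such that
\begin{equation}\label{eq:Poincare}
\norm{v}^2\le c_j^P\norm{dv}^2\qquad\forall v\in Z_j^\perp .
\end{equation}
Moreover, each $u\in H\Lambda^k$ can be written as $u=dr+z$ with $r\in Z_{k-1}^\perp$, $z\in Z_k^\perp$ and $(dr,z)=0$.
\end{lemma}

\begin{proof}
Orthogonal projection onto the closed subspace $\Ker d_j$ of $W^j$ gives $H\Lambda^j=\Ker d_j\oplus Z_j^\perp$. Thus $d_j$ is a bounded bijection from $Z_j^\perp$, which is complete in the graph norm, onto $dH\Lambda^j$, which is closed by \eqref{eq:exact}. The bounded inverse theorem gives \eqref{eq:Poincare}. The decomposition follows from $\Ker d_k=dZ_{k-1}^\perp$.
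\end{proof}

Set $V\coloneqq H\Lambda^k$, $Q\coloneqq H\Lambda^{k-1}$ and $Y\coloneqq V\times Q$, and assume $Y\ne\{0\}$. Given a constant $\alpha>0$, the operator $\cA:Y\to Y'$ in \eqref{eq:AP} is defined by the symmetric bilinear form
\begin{equation}\label{eq:a}
\langle\cA x,y\rangle=a(x,y)\coloneqq(du,dv)+(dp,v)+(u,dq)-\alpha(p,q),
\end{equation}
where $x=(u;p)$ and $y=(v;q)$. The mixed Hodge Laplace problem is $\cA x=\mathcal F$ with $\mathcal F\in Y'$.

\section{The preconditioned operator}
\label{sec:operator}

We abbreviate $t\coloneqq1+\alpha$. The two blocks inverted in \eqref{eq:AP}, read weakly, are the inner products
\begin{equation}\label{eq:products}
(u,v)_V\coloneqq t^{-1}(u,v)+(du,dv),
\qquad
(p,q)_Q\coloneqq\alpha(p,q)+t(dp,dq).
\end{equation}
Their sum $(x,y)_Y\coloneqq(u,v)_V+(p,q)_Q$ makes $Y$ a Hilbert space, and $\cP:Y'\to Y$ is its Riesz map. Hence $\cT\coloneqq\cP\cA$ is characterized by
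\begin{equation}\label{eq:T}
(\cT x,y)_Y=a(x,y)\qquad\forall x,y\in Y.
\end{equation}
The form $a$ is symmetric, and it is bounded by the Cauchy--Schwarz inequality. Therefore $\cT$ is bounded and self-adjoint on $Y$. As usual, $\kappa(\cT)\coloneqq\norm{\cT}\,\norm{\cT^{-1}}$ with operator norms taken on $Y$. This is the ratio of the largest to the smallest modulus in the spectrum $\sigma(\cT)$.

Finally, define
\begin{equation}\label{eq:K}
K\coloneqq1+t^{-1}\max\{c_k^P,\alpha c_{k-1}^P\}.
\end{equation}
Inserting \eqref{eq:Poincare} into \eqref{eq:products} gives
\begin{equation}\label{eq:weighted}
\norm{z}_V^2\le K\norm{dz}^2\quad\forall z\in Z_k^\perp,
\qquad
\norm{r}_Q^2\le Kt\norm{dr}^2\quad\forall r\in Z_{k-1}^\perp .
\end{equation}

\section{Analysis of the preconditioner using an eigenspace}
\label{sec:analysis}

\subsection{An invariant splitting}

Let
\[
Y_-\coloneqq\{(-t\,dq;\,q):q\in Q\}.
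\]
This subspace is the graph of a bounded map from $Q$ to $V$, so it is closed. Let $Y_+$ be its orthogonal complement with respect to $(\cdot,\cdot)_Y$.

\begin{lemma}\label{lem:minus}
We have $\cT=-I$ on $Y_-$. A pair $(u;p)\in Y$ belongs to $Y_+$ if and only if
\begin{equation}\label{eq:plus}
(u,dq)=(p,q)_Q\qquad\forall q\in Q.
\end{equation}
\end{lemma}

\begin{proof}
Let $x=(u;p)\in Y$ and $y=(-t\,dq;q)$. Since $ddq=0$, the definitions \eqref{eq:a} and \eqref{eq:products} give
\[
a(y,x)=(u,dq)-(p,q)_Q=-(y,x)_Y .
\]
In view of \eqref{eq:T}, this proves both statements.
\end{proof}

\subsection{A bound on the condition number}

It remains to estimate the form on $Y_+$.

\begin{lemma}\label{lem:plus}
Every $x\in Y_+$ satisfies $a(x,x)\le\norm{x}_Y^2\le K\,a(x,x)$.
\end{lemma}

\begin{proof}
Let $x=(u;p)$. The first inequality follows from $2(u,dp)\le t^{-1}\norm{u}^2+t\norm{dp}^2$.

Taking $q\in\Ker d_{k-1}$ in \eqref{eq:plus} shows that $p\in Z_{k-1}^\perp$. Taking $q=p$ gives $(u,dp)=\norm{p}_Q^2$, and so $2(u,dp)-\alpha\norm{p}^2=\norm{p}_Q^2+t\norm{dp}^2$. With $u=dr+z$ as in Lemma~\ref{lem:standard}, we obtain
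\begin{subequations}\label{eq:three}
\begin{alignat}{3}
\norm{x}_Y^2&=\norm{z}_V^2&&+t^{-1}\norm{dr}^2&&+\norm{p}_Q^2,\label{eq:three_norm}\\
a(x,x)&=\norm{dz}^2&&+\norm{p}_Q^2&&+t\norm{dp}^2.
\end{alignat}
\end{subequations}
Each term on the right of \eqref{eq:three_norm} is at most $K$ times the term below it. For the first and third terms, this is \eqref{eq:weighted}. For the second, \eqref{eq:plus} and \eqref{eq:weighted} give
\[
\norm{dr}^2=(u,dr)=(p,r)_Q\le\norm{p}_Q\,(Kt)^{1/2}\norm{dr},
\]
whence $t^{-1}\norm{dr}^2\le K\norm{p}_Q^2$.
\end{proof}

The two lemmas give \cite[Theorem~4.4]{BKLL}, with an explicit constant.

\begin{theorem}\label{thm:main}
Let the Hilbert complex be exact or, more generally, satisfy \eqref{eq:exact}. For every constant $\alpha>0$, the operator $\cA:Y\to Y'$ is an isomorphism, $\sigma(\cP\cA)\subset\{-1\}\cup[K^{-1},1]$, and
\[
\kappa(\cP\cA)\le K=1+\frac{\max\{c_k^P,\alpha c_{k-1}^P\}}{1+\alpha}
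\le1+\max\{c_k^P,c_{k-1}^P\}.
\]
In particular, $\kappa(\cP\cA)$ is bounded independently of $\alpha$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:minus}, $\cT=-I$ on $Y_-$. Being self-adjoint, $\cT$ also leaves $Y_+$ invariant, and there $K^{-1}I\le\cT\le I$ by Lemma~\ref{lem:plus}. This gives the spectral inclusion. Hence $\cT$ is invertible, with $\norm{\cT}\le1$ and $\norm{\cT^{-1}}\le K$.
\end{proof}

\subsection{Sharpness of the bound}

The proof of robustness is complete. As a supplement, we show that its constant cannot be improved.

\begin{proposition}\label{prop:sharp}
If, in addition to the assumptions of Theorem~\ref{thm:main}, $Q\ne\{0\}$, then $\kappa(\cP\cA)=K$.
\end{proposition}

\begin{proof}
Since $Y_-\ne\{0\}$, we have $\norm{\cT}=1$ and $\kappa\coloneqq\kappa(\cT)=\norm{\cT^{-1}}\ge1$. As $\cT$ is positive on $Y_+$,
\begin{equation}\label{eq:Rayleigh}
\norm{x}_Y^2\le\kappa\,a(x,x)\qquad\forall x\in Y_+.
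\end{equation}
For $z\in Z_k^\perp$, the pair $(z;0)$ satisfies \eqref{eq:plus}. Then \eqref{eq:Rayleigh} reads $\norm{z}^2\le t(\kappa-1)\norm{dz}^2$, so $c_k^P\le t(\kappa-1)$.

Now let $0\ne p\in Z_{k-1}^\perp$ and put $\rho\coloneqq\norm{p}_Q^2/(t\norm{dp}^2)$. By \eqref{eq:Poincare}, $(d\cdot,d\cdot)$ is an equivalent inner product on $Z_{k-1}^\perp$. The Riesz theorem thus provides $r\in Z_{k-1}^\perp$ with $(dr,dq)=(p,q)_Q$ for all $q\in Z_{k-1}^\perp$. Both sides vanish for $q\in\Ker d_{k-1}$, so $x=(dr;p)\in Y_+$. From $\norm{p}_Q^2=(dr,dp)\le\norm{dr}\,\norm{dp}$, we get $t^{-1}\norm{dr}^2\ge\rho\norm{p}_Q^2$. Hence \eqref{eq:three} with $z=0$ gives $\norm{x}_Y^2\ge\rho\,a(x,x)$.

By \eqref{eq:Rayleigh}, we conclude that $\rho\le\kappa$, that is, $\alpha\norm{p}^2\le t(\kappa-1)\norm{dp}^2$. Therefore $\alpha c_{k-1}^P\le t(\kappa-1)$ as well, and $K\le\kappa$.
\end{proof}

\section{Compatible discretizations}
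\label{sec:discrete}

Let $V_h^j\subset H\Lambda^j$ be finite-dimensional spaces with $dV_h^j\subset V_h^{j+1}$. Suppose that there are projections $\pi_h^j$ of $H\Lambda^j$ onto $V_h^j$ that commute with $d$ and have norm at most $M$ in the graph norms, with $M$ independent of $h$. We recall from \cite{AFW10} why this subcomplex inherits \eqref{eq:exact} and \eqref{eq:Poincare}.

Its ranges are closed because they are finite-dimensional. If $v\in V_h^k$ and $dv=0$, then $v=dq$ for some $q\in Q$, and $v=\pi_h^kv=d\pi_h^{k-1}q$. Next, let $j\in\{k-1,k\}$ and let $v\in V_h^j$ be orthogonal to $V_h^j\cap\Ker d_j$. Choose $w\in Z_j^\perp$ with $dw=dv$. Then $\pi_h^jw-v\in V_h^j\cap\Ker d_j$, so
\[
\norm{v}^2\le\norm{\pi_h^jw}^2\le M^2(1+c_j^P)\norm{dv}^2 .
\]
Theorem~\ref{thm:main} thus applies to the Galerkin operator $\cA_h$ and the Riesz map $\cP_h$ of $V_h^k\times V_h^{k-1}\subset Y$. For all $h$ and all $\alpha>0$, it gives
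\[
\kappa(\cP_h\cA_h)\le1+M^2\bigl(1+\max\{c_k^P,c_{k-1}^P\}\bigr).
\]

When $d_k=0$, as in the Darcy problem, we have $c_k^P=0$ and $K\le1+\alpha c_{k-1}^P$. The spectrum then collapses onto $\{-1,1\}$ as $\alpha\to0$, uniformly in $h$. This is consistent with the two or three MINRES iterations reported for this case and small $\alpha$ in \cite[Tables~1 and~2]{BKLL}.

\section{Conclusion}
\label{sec:conclusion}

On an exact Hilbert complex with constant $\alpha>0$, the robustness of the preconditioner in \eqref{eq:AP} follows from one explicit eigenspace and a comparison of three squares. The argument is the same on the continuous and discrete levels, and its constant is optimal when $Q\ne\{0\}$.

It also explains the choice of weight. The lemmas and the proof of Proposition~\ref{prop:sharp} hold for any $t>0$ in \eqref{eq:products}, with $K$ given by \eqref{eq:K}. If both Poincar\'e constants are positive, a weight $t=t(\alpha)$ therefore gives a robust preconditioner exactly when $t(\alpha)/(1+\alpha)$ is bounded away from zero.

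\end{document}
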